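# Limits of the "Dirac" Kernel Shortcut (for Rademacher–Walsh Estimates with Modified Coefficients)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pattern recognition with binary features often rests on estimating a probability distribution on $\{0,1\}^L$ from $N$ patterns. The Rademacher–Walsh series estimate has $2^L$ terms, but Mussa and Afzal pointed out that it collapses to an average of $N$ "Dirac" kernels.

The collapsed estimate vanishes outside the sample. The classical remedy is to pass every coefficient through a thresholding or shrinkage rule, and one would like to keep the computational saving while doing so.

In this paper we determine all the rules for which a saving survives. Under the almost-everywhere forms of the exponential time hypotheses, polynomial time is possible exactly when the rule is a quasi-polynomial of bounded degree and period four, apart from boundedly many extreme values. An exponential saving over $2^L$ is possible exactly when the same holds with a bounded power of two as the period and $O(\log N)$ extreme values. The lower bounds apply even to predicting a single bit. For the Ott–Kronmal estimate they also apply to crude approximation with only $O(L)$ patterns.

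## 1 Introduction

A non-parametric estimate of a distribution is useful only if it can be evaluated. Let $\mathbf x_1,\dots,\mathbf x_N$ be patterns, not necessarily distinct, in the binary space $\mathcal B=\mathbb F_2^L$. We write the Rademacher–Walsh functions as $\varphi_{\mathbf s}(\mathbf x)=(-1)^{\mathbf s\cdot\mathbf x}$, $\mathbf s\in\mathcal B$. This is the convention of [1] with all bits complemented. The empirical coefficients are

$$\hat\theta_{\mathbf s}=\frac1N\sum_{j=1}^N\varphi_{\mathbf s}(\mathbf x_j)=1-\frac{2w(\mathbf s)}N,\qquad w(\mathbf s)=\#\{j:\mathbf s\cdot\mathbf x_j=1\}.\tag{1}$$

Mussa and Afzal [1] used the identity

$$2^{-L}\sum_{\mathbf s\in\mathcal B}\varphi_{\mathbf s}(\mathbf x_j)\varphi_{\mathbf s}(\mathbf x)=\begin{cases}1&\mathbf x_j=\mathbf x\\0&\mathbf x_j\ne\mathbf x\end{cases}\tag{2}$$

to replace the series $2^{-L}\sum_{\mathbf s}\hat\theta_{\mathbf s}\varphi_{\mathbf s}(\mathbf x)$ by an average of "Dirac" kernels, which takes $O(LN)$ operations.

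In statistical practice the coefficients are modified first. Ott and Kronmal [2] keep $\hat\theta_{\mathbf s}$ only if $\hat\theta_{\mathbf s}^2>2/(N+1)$, and later authors use shrinkage (see [3]). By Eq. 1, a function of $\hat\theta_{\mathbf s}$ and $N$ is a function of $w(\mathbf s)$ and $N$. We therefore define a *rule* to be any sequence of tables $g_N:\{0,\dots,N\}\to\mathbb Q$ computable in time $N^{O(1)}$. Its estimate is

$$\hat p(\mathbf x)=2^{-L}\sum_{\mathbf s\in\mathcal B}g_N(w(\mathbf s))\,\varphi_{\mathbf s}(\mathbf x).\tag{3}$$

We ask for which rules the cost $2^L$ of Eq. 3 can be avoided, by a closed form or by any other algorithm.

This cost motivated the recursive procedure of Raginsky et al. [3], which is designed for samples from sparse densities. Campello [4] gave fast special cases of a different family, in which the kernel is transformed.

The closest lower bounds come from coding theory, since the numbers $w(\mathbf s)$ are the weights of a linear code. The choice $g_N(w)=z^w$ gives the weight enumerator. It is #P-hard at every algebraic $z\notin\{0,\pm1,\pm i\}$ and easy at those five points [5, 6]. Exponential lower bounds with an unspecified base are known for such evaluations at rational points [7]. Stephens-Davidowitz and Vaikuntanathan [8] showed, under the strong exponential time hypothesis, that the base 2 is optimal for the nearest codeword and minimum distance problems. These results concern particular functions of the weight. We treat every rule, and we locate both the boundary of polynomial time and the boundary of any exponential saving. To our knowledge, the second boundary is new even for $z^w$.

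The next section states the results and proves five lemmas. Section 3 proves the theorems, and Section 4 concludes.

## 2 Main Idea

We consider two tasks, each with the sample as part of the input.

- *Evaluation:* given $\mathbf x$, compute $\hat p(\mathbf x)$.
- *Prediction:* given $\mathbf y\in\mathbb F_2^{L-1}$, output a bit $c$ maximizing $\hat p(\mathbf y,c)$, with ties broken arbitrarily.

Prediction is classification with the last bit as the class label, and it reduces to two evaluations. Algorithms are deterministic and running times are worst-case. Intervals consist of integers, and logarithms are to base 2.

**Definition.** A table $f:\{0,\dots,N\}\to\mathbb Q$ has *type* $(q,k,e)$ if, on each residue class modulo $q$ within $[e,N-e]$, it agrees with a polynomial of degree less than $k$.

With $\Delta_qf(w)=f(w+q)-f(w)$, this says that $\Delta_q^kf=0$ on $[e,N-e-qk]$. The property persists when $k$ or $e$ is increased, or when $q$ is replaced by a multiple. The rule of [1] has type $(1,2,0)$.

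The exponential time hypothesis (ETH) says that for some $\eta>0$, no algorithm decides 3-SAT on $n$ variables in time $O(2^{\eta n})$. Its strong form (SETH) says that for every $\varepsilon>0$ there is a $\kappa$ such that no algorithm decides $\kappa$-SAT in time $O(2^{(1-\varepsilon)n})$ [9, 10]. The almost-everywhere forms, written ETH⁺ and SETH⁺, also exclude algorithms that are correct on all $n$-variable formulas for just infinitely many $n$. We need these forms only because a rule might misbehave at very widely spaced sample sizes.

**Theorem 1.** *(a) If, for some fixed $k$, every $g_N$ has type $(4,k,k)$, then evaluation takes polynomial time. Given the table, it takes $(L+N)^{O(k)}$ arithmetic operations.*

*(b) Assume ETH⁺. There is a constant $C$ with the following property. If the tables can be computed in time $O(N^a)$ and prediction takes time $O((L+N)^a)$, where $a\ge1$ is an integer, then $g_N$ has type $(4,Ca,Ca)$ for all large $N$.*

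**Theorem 2.** *(a) If, for some fixed $k$, every $g_N$ has type $(2^k,k,k\log N)$, then evaluation takes time $2^{(1-\varepsilon)L}N^{O(1)}$ for some $\varepsilon>0$.*

*(b) Assume SETH⁺. If prediction takes time $2^{(1-\varepsilon)L}N^{O(1)}$ for some $\varepsilon>0$, then there is a $k$ such that $g_N$ has type $(2^k,k,k\log N)$ for all large $N$.*

Finitely many exceptional $N$ are absorbed by increasing $k$, so both theorems are exact characterizations. We also prove that, *under ordinary ETH and SETH respectively, the conclusions in (b) hold for all $N\in[M,2M]$ for infinitely many $M$.* This is enough for every application below.

For example, take the rule that keeps $\hat\theta_{\mathbf s}$ only when a fixed integer $q$ divides $w(\mathbf s)$. It takes polynomial time for $q=1,2,4$. For $q=8,16,\dots$ it admits an exponential saving but not polynomial time. For every other $q$ it admits no exponential saving.

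Hard and soft thresholding at a level $\tau_N\le1/4$ with $N\tau_N\to\infty$ admit no exponential saving either. Indeed, for a table of the type in Theorem 2, a run of $k2^k$ zeros near $N/2$ forces it to vanish on all of $[k\log N,N-k\log N]$. For hard thresholding, which includes the Ott–Kronmal rule, more is true.

**Theorem 3.** *Assume SETH and fix rationals $0<\varepsilon<\alpha\le1$. For every sufficiently large integer $C$, the following holds for samples of size $N=CL$. Let the rule keep $\hat\theta_{\mathbf s}$ if $|\hat\theta_{\mathbf s}|>\tau_N$ and replace it by $0$ otherwise, where $2/N\le\tau_N\le1/2$. Then no algorithm running in time $O(2^{(\alpha-\varepsilon)L})$ always returns a number $\tilde p$ with*

$$|\tilde p-\hat p(\mathbf x)|\le\tfrac12|\hat p(\mathbf x)|+2^{-\alpha L}.$$

**Corollary 1.** *Assume SETH, and consider a rule $g_N(w)=G(1-2w/N)$ with $G$ independent of $N$. If $G$ agrees with a polynomial on the rationals strictly between $-1$ and $1$, then evaluation takes polynomial time. Otherwise prediction cannot be done in time $2^{(1-\varepsilon)L}N^{O(1)}$ for any $\varepsilon>0$.*

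**Corollary 2.** *Assume SETH and fix an algebraic number $z\ne0$. The weight enumerator $\sum_{\mathbf c}z^{|\mathbf c|}$ of a binary linear code of dimension $L$ and length $N$ can be computed exactly in time $2^{(1-\varepsilon)L}N^{O(1)}$ for some $\varepsilon>0$ if and only if $z^{2^k}=1$ for some $k$.*

The idea is to turn Eq. 2 into a tool for lower bounds. We use it to build a sample for which the difference of two values of $\hat p$ factors into a count of satisfying assignments and a finite difference of $g_N$. A fast algorithm then forces many finite differences to vanish.

Several ingredients have precedents. Gadgets based on the Hadamard code appear in [8]. Summing over one multiplier for each group of clauses follows Williams [11]. Splitting a sparse formula into boundedly many groups follows Pătraşcu and Williams [12].

In the lemmas, $f=g_N$. We shall use the expansion

$$\sum_{\mathbf b\in\{0,1\}^r}(-1)^{|\mathbf b|}f(w+q|\mathbf b|)=(-1)^r\Delta_q^rf(w),\tag{4}$$

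where $|\mathbf b|$ is the number of ones in $\mathbf b$.

**Lemma 1.** *Let $\ell_0,\dots,\ell_N$ be affine forms on $\mathbb F_2^{L-1}$. Let $\mathrm{wt}(\mathbf u)$ be the number of $j\ge1$ with $\ell_j(\mathbf u)=1$, and put*

$$S=\sum_{\mathbf u}(-1)^{\ell_0(\mathbf u)}f(\mathrm{wt}(\mathbf u)).$$

*If $S\ne0$, then one prediction with $N$ patterns in dimension $L$ determines the sign of $S$.*

*Proof:* Write $\ell_j(\mathbf u)=\mathbf a_j\cdot\mathbf u+c_j$ and take $\mathbf x_j=(\mathbf a_j,c_j)$ for $1\le j\le N$. Then $w(\mathbf u,1)=\mathrm{wt}(\mathbf u)$. In the following difference, the terms of Eq. 3 with $\mathbf s=(\mathbf u,0)$ cancel and the others double:

$$\hat p(\mathbf a_0,c_0)-\hat p(\mathbf a_0,c_0+1)=2^{1-L}S.\qquad\square$$

An *$(r,v)$-system* in the unknowns $\mathbf u\in\mathbb F_2^n$ consists of affine maps $A_i:\mathbb F_2^n\to\mathbb F_2^v$ and truth tables $F_i:\mathbb F_2^v\to\{0,1\}$, for $1\le i\le r$. Its *signed count* is

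$$Z=\sum_{\mathbf u}(-1)^{u_1}\prod_{i=1}^rF_i(A_i(\mathbf u)).$$

The signed count of a formula is likewise the sum of $(-1)^{u_1}$ over its satisfying assignments.

**Lemma 2.** *Take an $(r,v)$-system in $n$ unknowns, put $m=r4^{v+1}$, and let $w\in[m,N-m]$. In time $(n+N)^{O(1)}$ one can construct forms $\ell_0,\dots,\ell_N$ in $n+r$ unknowns for which*

$$S=(-1)^r\,Z\,\Delta_{2^v}^rf(w).\tag{5}$$

*Proof:* Introduce unknowns $b_1,\dots,b_r$, and put $Y_i=(b_i,A_i(\mathbf u))\in\mathbb F_2^{v+1}$. Let $T_i$ be the set of $(b,\mathbf t)\in\mathbb F_2\times\mathbb F_2^v$ with $bF_i(\mathbf t)=0$. This set is non-empty. List the forms

$$\lambda\cdot(Y_i+\sigma),\qquad 1\le i\le r,\quad\sigma\in T_i,\quad\lambda\in\mathbb F_2^{v+1}.$$

There are at most $m$ of them. Fix $i$ and $\sigma$. By Eq. 2 in dimension $v+1$, the number of corresponding forms equal to 1 is zero if $Y_i=\sigma$, and $2^v$ otherwise. The whole list therefore has weight

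$$d+2^v\sum_{i=1}^rb_iF_i(A_i(\mathbf u)),\qquad d=2^v\sum_{i=1}^r(|T_i|-1)\in[0,m].$$

Append $w-d$ copies of the constant form 1. The list now has at most $m+w\le N$ members, and we complete it with zero forms. Take $\ell_0=u_1+b_1+\dots+b_r$.

Fix $\mathbf u$. If $F_i(A_i(\mathbf u))=0$ for some $i$, then the weight does not depend on $b_i$, so the sum over $\mathbf b$ vanishes. Otherwise the weight is $w+2^v|\mathbf b|$, and by Eq. 4 the sum over $\mathbf b$ is $(-1)^{u_1+r}\Delta_{2^v}^rf(w)$. Summing over $\mathbf u$ gives Eq. 5. $\square$

Lemma 2 cannot reach the ends of the table. The next lemma does so, at the price of more unknowns.

**Lemma 3.** *Take a $(k,v)$-system in $n$ unknowns with $Z\ne0$, and let $m=k4^{v+1}\le N/4$. Suppose that $f$ has type $(4,k,m)$ but not type $(4,k,k)$. Given $f$, one can construct in polynomial time a number $\beta\ne0$ and forms $\ell_0,\dots,\ell_N$ in at most $n+m$ unknowns for which $S=\beta Z$.*

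*Proof:* Put $h=\Delta_4^kf$. It vanishes on $[m,N-m-4k]$ but not on all of $[k,N-5k]$. Adding 1 to each of $\ell_1,\dots,\ell_N$ has the effect of replacing $f(w)$ by $f(N-w)$, and hence $h(w)$ by $(-1)^kh(N-4k-w)$. We may therefore assume that $h$ is non-zero somewhere in $[k,m-1]$. Let $w^*$ be the largest such point. Since $N-m-4k\ge2m$, we have $h=0$ on $[w^*+1,2m]$.

Introduce an unknown $y_{i,\sigma}$ for every $i$ and every $\sigma\in F_i^{-1}(1)$. There are at most $k2^v\le m/4$ of them. Let $\mathcal A$ be the affine space of pairs $(\mathbf u,\mathbf y)$ satisfying, over $\mathbb F_2$,

$$\sum_\sigma y_{i,\sigma}=1,\qquad\sum_\sigma y_{i,\sigma}\,\sigma=A_i(\mathbf u)\qquad(1\le i\le k).$$

Every point of $\mathcal A$ has $|\mathbf y|\ge k$. Equality means that exactly one $\sigma$ is selected for each $i$, namely $A_i(\mathbf u)$. Thus the points with $|\mathbf y|=k$ correspond bijectively to the solutions of the system. In particular, $\mathcal A$ is non-empty.

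Parametrize $\mathcal A$ bijectively by Gaussian elimination, so that its coordinates become affine forms in at most $n+m/4$ unknowns. Add unknowns $b_1,\dots,b_k$. List all the $y_{i,\sigma}$, four copies of each $b_i$, and $w^*-k$ constant ones. This uses at most $m/4+4k+m\le N$ forms, and we complete the list with zeros. With $\ell_0=u_1+b_1+\dots+b_k$, Eq. 4 gives

$$S=(-1)^k\sum_{(\mathbf u,\mathbf y)\in\mathcal A}(-1)^{u_1}h(w^*+|\mathbf y|-k)=(-1)^kh(w^*)\,Z.$$

The last step holds because every argument of $h$ lies in $[w^*,2m]$. $\square$

**Lemma 4.** *Let $v\le v'$, $m=r4^{v+1}$ and $m'=k4^{v'+1}$, with $m\le m'\le N/4$. At least one of the following holds.*

- *Scenario 1: $\Delta_{2^v}^rf(w)\ne0$ for some $w\in[m,N-m]$.*
- *Scenario 2: $\Delta_{2^{v'}}^kf(w)\ne0$ for some $w\in[m',N-m']$.*
- *Scenario 3: $f$ has type $(2^v,k,m)$.*

*Proof:* Suppose that the first two scenarios fail, and fix a residue class modulo $2^v$. Since Scenario 1 fails, $f$ agrees on this class within $[m,N-m]$ with a polynomial $P$ of degree less than $r$.

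The interval $[m',N-2m']$ contains more than $m'\ge r2^v$ integers, and so contains at least $r$ members $w$ of the class. For each of them, the points $w+j2^{v'}$ with $0\le j\le k$ belong to the class and to $[m,N-m]$. Since Scenario 2 fails, the polynomial $\Delta_{2^{v'}}^kP$ has at least $r$ zeros. It therefore vanishes identically, which means that $\deg P<k$. $\square$

**Lemma 5.** *For every $\kappa\ge3$ and $\gamma>0$ there is an integer $c$ with the following property. From a $\kappa$-CNF formula $\Phi$ in $n-2$ variables one can compute, in time $2^{\gamma n}n^{O(1)}$, at most $2^{\gamma n}$ CNF formulas in $n$ variables. Each has at most $cn$ clauses, width at most $\kappa+1$, and an odd signed count. Moreover, $\Phi$ is satisfiable if and only if one of these counts is positive.*

*Proof:* The sparsification lemma [9] writes $\Phi$, in the stated time, as a disjunction of at most $2^{\gamma n}$ $\kappa$-CNF formulas with $O_{\kappa,\gamma}(n)$ clauses each. Take one of them, with variables $u_3,\dots,u_n$ and $R$ satisfying assignments. Add the literal $u_1$ to every clause, and then add the clauses $\neg u_1\vee\neg u_i$ for $2\le i\le n$. There are now $2R$ satisfying assignments with $u_1=0$ and exactly one with $u_1=1$. The signed count is $2R-1$. $\square$

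## 3 Proof of the Theorems

### 3.1 Theorems 1(a) and 2(a)

Let $f=g_N$ have type $(q,k,e)$, with $q$ a fixed power of two. By interpolation, write $f=f_0+f_1$. Here $f_0$ is a polynomial of degree less than $k$ on each entire residue class modulo $q$, and $f_1$ vanishes on $[e,N-e]$. Since Eq. 3 is linear in the table, we treat the two parts separately.

*The part $f_1$.* Choose a maximal linearly independent family $(\mathbf x_j)_{j\in J}$, so that $|J|\le L$. The bits $(\mathbf s\cdot\mathbf x_j)_{j\in J}$ determine $w(\mathbf s)$. If $f_1(w(\mathbf s))\ne0$, they include fewer than $e$ ones or fewer than $e$ zeros. The number of such bit strings is at most

$$2\sum_{i<e}\binom Li\le2\min\{(L+1)^e,\ 2^e(3/2)^L\}.$$

The second bound follows from $\sum_i\binom Li2^{-i}=(3/2)^L$. Each string defines an affine subspace of vectors $\mathbf s$, and Gaussian elimination gives the sum of $\varphi_{\mathbf s}(\mathbf x)$ over it. The cost is $(L+N)^{O(k)}$ operations for $e=k$, and $(3/2)^L(L+N)^{O(k)}$ for $e=k\log N$.

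*The part $f_0$.* By Lucas' theorem, the binary digit of $w$ in position $i$ is $\binom w{2^i}\bmod 2$. Hence $f_0$ is a rational linear combination of the functions

$$(N-2w)^d\,(-1)^{\sum_{i\in I}\binom w{2^i}},\qquad 0\le d<k,\quad I\subseteq\{0,\dots,\log q-1\}.$$

Modulo 2, $\binom{w(\mathbf s)}{2^i}$ is the elementary symmetric polynomial of degree $2^i$ in the forms $\mathbf s\cdot\mathbf x_j$. The exponent is therefore a polynomial $Q_I(\mathbf s)$ over $\mathbb F_2$ of degree at most $q/2$, and it can be expanded in polynomial time. (A related degree reduction appears in [13].) By Eq. 1, the contribution of this function to $2^L\hat p(\mathbf x)$ is

$$\sum_{j_1,\dots,j_d=1}^N\ \sum_{\mathbf s}(-1)^{Q_I(\mathbf s)+\mathbf s\cdot(\mathbf x+\mathbf x_{j_1}+\dots+\mathbf x_{j_d})}.\tag{6}$$

For $I=\emptyset$ the inner sum is $2^L$ times a "Dirac" kernel.

For $q=4$ the inner sum is a quadratic Gauss sum, which is evaluated in polynomial time by the following classical recursion. First reduce the exponent using $s_i^2=s_i$. If it contains a product, say $s_1s_2$, write it as $(s_1+H)(s_2+H')+Q'$, where $H,H'$ are affine and $Q'$ is quadratic in the remaining variables. The sum is twice the corresponding sum for $Q'$. When no product remains, Eq. 2 applies. This proves Theorem 1(a).

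For larger $q$ we use a theorem of Lokshtanov, Paturi, Tamaki, Williams and Yu [14]. For every fixed degree there are an $\varepsilon'>0$ and a deterministic algorithm that counts the zeros of an $L$-variable polynomial of that degree over $\mathbb F_2$ in time $O(2^{(1-\varepsilon')L})$. Each inner sum in Eq. 6 is twice such a count minus $2^L$. There are at most $kqN^k$ inner sums, and powers of $L$ are absorbed by decreasing the saving. This proves Theorem 2(a). $\square$

### 3.2 Theorem 2(b)

Suppose that prediction takes time $O(2^{(1-\varepsilon)L}N^a)$ and the tables take time $O(N^a)$, with $a\ge1$ and $\varepsilon<1$. Let $\kappa$ be the width supplied by the hypothesis for the saving $\varepsilon/2$. Let $\delta\in(0,1)$ be a small rational, to be chosen in terms of $\varepsilon$ and $a$ alone. Apply Lemma 5 with $\gamma=\delta$.

We regard each resulting formula as a system in two ways. In each, we divide the clauses as evenly as possible into groups and let $F_i$ be the conjunction of group $i$.

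- The *fine* system has $r=\lceil\delta n\rceil$ groups. It is an $(r,v)$-system with the constant $v=(\kappa+1)\lceil c/\delta\rceil$.
- The *coarse* system has a constant number $k=\lceil4(\kappa+1)c/\delta\rceil$ of groups. Each involves at most $\delta n/4+\kappa+1$ variables. For large $n$ it is thus a $(k,v')$-system with $v'=\lfloor\delta n/3\rfloor$.

Put $M_n=\lceil2^{\delta n}\rceil$. In the notation of Lemma 4, $m=O(n)$ and $m'=\Theta(M_n^{2/3})$. That lemma therefore applies to every $N\in[M_n,2M_n]$ when $n$ is large.

Let $K=\max(k,2\cdot4^{v+1})$. Since $r\le2\log N$, Scenario 3 implies that $g_N$ has type $(2^K,K,K\log N)$. Call $n$ *exceptional* if, for some $N\in[M_n,2M_n]$, the table $g_N$ does not have this type.

For large exceptional $n$ we can decide $\kappa$-SAT on $n-2$ variables as follows. Search through all $N\in[M_n,2M_n]$ and all $w$ for a non-zero difference as in Scenario 1 or 2. One exists, and the search takes time $M_n^{O(a)}$. For each formula from Lemma 5, apply Lemma 2 to the fine system in Scenario 1, or to the coarse system in Scenario 2. The count $Z$ is odd, so $S\ne0$. By Lemma 1, one prediction in dimension at most $(1+\delta)n+2$ then gives the sign of $Z$. These signs decide satisfiability.

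The total time is

$$2^{\delta n}\,2^{(1-\varepsilon)(1+\delta)n}\,M_n^{O(a)}\le2^{(1-\varepsilon+O(a\delta))n}$$

for large $n$, with absolute implied constants in the exponents. Choose $\delta$ so that this is $O(2^{(1-\varepsilon/2)n})$.

Under SETH⁺, only finitely many $n$ can be exceptional. The intervals $[M_n,2M_n]$ cover all large integers, and the theorem follows. Under SETH, infinitely many $n$ are not exceptional, which gives the version for infinitely many intervals. $\square$

### 3.3 Theorem 1(b)

Let $\eta\le1$ be the constant in the hypothesis, taken to be rational. Apply Lemma 5 with $\kappa=3$ and $\gamma=\eta/2$, so that $c$ depends only on $\eta$. Put $\delta=\eta/(C_0a)$, where $C_0$ is a large absolute integer. Define $M_n$ and the coarse system as in Section 3.2. Then $k=\lceil16c/\delta\rceil\le Ca$, with $C$ an integer depending only on $\eta$.

We now use a fine system with $v=2$. This is the source of the period four. A clause of width at most four is false exactly when $\lambda_1\lambda_2\lambda_3\lambda_4=1$ for suitable affine forms $\lambda_i$, some of which may be constant. Give the clause two new unknowns $t,t'$, and replace it by the five conditions

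$$\lambda_1(t+\lambda_2)=0,\quad(1+\lambda_1)t=0,\quad\lambda_3(t'+\lambda_4)=0,\quad(1+\lambda_3)t'=0,\quad tt'=0.$$

Each is a function of two affine forms. The first four say precisely that $t=\lambda_1\lambda_2$ and $t'=\lambda_3\lambda_4$, so the signed count is unchanged. After padding with trivial conditions, we have a $(5cn,2)$-system in $O(n)$ unknowns.

Again $m=O(n)$, so Lemma 4 applies to every $N\in[M_n,2M_n]$ for large $n$. Call $n$ exceptional if some such $g_N$ does not have type $(4,k,k)$. For large exceptional $n$, exhaustive search finds this $N$ and a scenario that holds for it in time $M_n^{O(a)}$.

- In Scenario 1, apply Lemma 2 to the fine system.
- In Scenario 2, apply Lemma 2 to the coarse system.
- In Scenario 3, the table has type $(4,k,m)$, and hence type $(4,k,m')$. Apply Lemma 3 to the coarse system.

In each scenario, Lemma 1 gives the sign of $Z$ from one prediction, in dimension $L\le N$ for large $n$. Thus 3-SAT on $n-2$ variables is decided in time $2^{\eta n/2}M_n^{O(a)}$, which is $O(2^{\eta n})$ when $C_0$ is large enough. As before, ETH⁺ allows only finitely many exceptional $n$, and ETH requires infinitely many that are not exceptional. $\square$

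### 3.4 Theorem 3

Put $\delta=\varepsilon/8$, and take $\kappa$ and the fine $(r,v)$-systems as in Section 3.2. Let $n$ be large, let $C\ge8\cdot4^{v+1}$, and set

$$L=\lceil(1+2\delta)n/\alpha\rceil,\qquad N=CL.$$

Then $r\ge2$, $L\ge n+r+1$ and $N\ge8m$, where $m=r4^{v+1}$.

Write $\theta(w)=1-2w/N$, and let $w_0$ be the least $w$ with $\theta(w)\le\tau_N$. Then $\theta(w_0)>\tau_N-2/N\ge0$. Hence $\theta(w_0)\ge1/N$ and $N/4\le w_0<N/2$. The table $f$ equals the linear function $\theta$ below $w_0$, while $f(w_0)=0$. At the point $w=w_0-r2^v\in[m,N-m]$ we therefore have

$$\Delta_{2^v}^rf(w)=-\theta(w_0).$$

Build the sample of Lemmas 1 and 2 with this $w$. At most $m$ of the vectors $\mathbf a_1,\dots,\mathbf a_N$ are non-zero. Every $\mathbf s$ with last bit 0 thus has $\hat\theta_{\mathbf s}\ge3/4$, and its coefficient is kept unchanged.

By Eq. 2, the total contribution of these $\mathbf s$ to $\hat p(\mathbf a_0,0)$ is proportional to the number of $j\ge1$ with $\mathbf a_j=\mathbf a_0$. This number is zero, because $\ell_0$ involves all $r\ge2$ unknowns $b_i$ and every other form involves at most one. Only the $\mathbf s$ with last bit 1 remain, and Eq. 5 gives

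$$\hat p(\mathbf a_0,0)=(-1)^{r+1}\,2^{-(n+r+1)}\,\theta(w_0)\,Z.\tag{7}$$

Append zero coordinates to the patterns and to the query until the dimension is $L$. This does not change the value in Eq. 7.

Since $Z$ is odd, that value has modulus at least $2^{-(1+\delta)n-2}/N$, which exceeds $2\cdot2^{-\alpha L}$ for large $n$. Any admissible $\tilde p$ therefore has the same sign as $\hat p$, and reveals the sign of $Z$. Since $(\alpha-\varepsilon)/\alpha\le1-\varepsilon$, the supposed algorithm would decide $\kappa$-SAT in time

$$2^{\delta n}\,2^{(1-\varepsilon)(1+2\delta)n}\,n^{O(1)}=O(2^{(1-\varepsilon/2)n}).$$

This contradicts SETH. $\square$

### 3.5 The corollaries

*Corollary 1.* If $G$ agrees with a polynomial of degree less than $k$ away from $\pm1$, then the tables have type $(1,k,1)$ and Theorem 1(a) applies.

Conversely, suppose that prediction admits an exponential saving. Take $k$ from the SETH version of Theorem 2(b). Choose any $k+1$ rationals $t_i$ strictly between $-1$ and $1$, with common denominator $D$. There are arbitrarily large multiples $N$ of $2^{k+1}D$ for which $g_N$ has type $(2^k,k,k\log N)$. For such $N$, the integers $N(1-t_i)/2$ are multiples of $2^k$, and eventually they lie in $[k\log N,N-k\log N]$. So $G$ agrees at the $t_i$ with a polynomial of degree less than $k$. Fixing $k$ of the points and varying the last shows that one polynomial serves everywhere. $\square$

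*Corollary 2.* Each coordinate of $z^w$ in a basis of $\mathbb Q(z)$ over $\mathbb Q$ defines a rule. If $z^{2^k}=1$, these rules have type $(2^k,1,0)$. Apply Theorem 2(a) at $\mathbf x=\mathbf 0$, taking the columns of an $L\times N$ generator matrix as the sample.

For the converse, note that

$$\sum_{\mathbf s}z^{w(\mathbf s)}\varphi_{\mathbf s}(\mathbf x)=2\sum_{\mathbf s\cdot\mathbf x=0}z^{w(\mathbf s)}-\sum_{\mathbf s}z^{w(\mathbf s)}.$$

Each sum on the right is a known power of two times the weight enumerator of a code of dimension at most $L$. An exponential saving for the enumerator therefore gives one for the rule $\pi(z^w)$, where $\pi$ is a coordinate functional.

By the SETH version of Theorem 2(b), there is a $k$ such that $\pi\big(z^w(z^{2^k}-1)^k\big)=0$ on arbitrarily long runs of consecutive $w$. If $z^{2^k}\ne1$, the arguments in a long enough run span $\mathbb Q(z)$. This contradicts $\pi\ne0$. $\square$

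## 4 Conclusion

We have determined, under the stated hypotheses, how far the "Dirac" kernel shortcut extends to coefficient-wise modifications of the Rademacher–Walsh estimate. Three devices account for all polynomial-time cases: "Dirac" kernels centred at sums of sample patterns, quadratic Gauss sums, and enumeration of the coefficients nearest to $\pm1$. Periods $8,16,\dots$ and logarithmically many extreme values still allow an exponential saving, and nothing else does. In particular, the usual thresholding rules require time $2^{(1-o(1))L}$ in the worst case, so fast methods for them must rely on assumptions about the sample or accept a coarser approximation.
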